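\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\bbZ}{\mathbb{Z}}
\newcommand{\bbH}{\mathbb{H}}
\newcommand{\bbF}{\mathbb{F}}
\newcommand{\en}{\operatorname{en}}

\title{Quantum LDPC codes with small separators\\ can be made local at constant overhead}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Baspin and Krishna showed that a quantum LDPC code whose connectivity graph has small separators is limited in much the same way as a geometrically local code.
They asked whether all such codes have local embeddings in a small number of dimensions.
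We show that they do once ancillas are allowed, and we determine the cost.

Consider an LDPC stabilizer code on $n$ qubits in which every $r$-vertex subgraph of the connectivity graph has a separator of size $O(r^c)$, with $c<1$.
If $D>2/(1-c^2)$, then $O(n)$ ancillas and a Clifford unitary turn it into a local stabilizer code in a $D$-dimensional cube of volume $O(n)$.
The code dimension is unchanged, and the distance and energy barrier are preserved up to constants.
In the remaining dimensions $D\ge3$ we achieve volume $n^{c^2D/(D-2)}$, up to logarithmic factors.
This exponent is optimal in the worst case among embeddings that preserve the energy barrier.
For codes with the separators of a planar graph, our result lowers the three-dimensional volume from the $O(n^3)$ of general embeddings to $O(n)$.
As an application, every stabilizer LDPC code that is local in hyperbolic space of dimension $D\ge 3$ can be made local in Euclidean space of the same dimension at constant overhead.
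\end{abstract}

\section{Introduction}

The checks of a quantum code have to be measured by hardware, and hardware limits which qubits can interact.
The weakest common form of this limitation defines the low-density parity-check (LDPC) codes: each check involves a bounded number of qubits, and each qubit a bounded number of checks.
This costs nothing asymptotically, since there are LDPC codes on $n$ qubits whose code dimension $k$ and distance $d$ are both linear in $n$ \cite{PK,LZ,DHLV}.
A much stronger form is geometric locality, which asks that the qubits sit on a $D$-dimensional lattice and that each check have bounded diameter.
Local stabilizer codes obey $d=O(n^{1-1/D})$ and $kd^{2/(D-1)}=O(n)$ \cite{BT,BPT}.

Baspin and Krishna \cite{BK} identified a condition between these two that does not mention an ambient space.
Join two qubits when they share a check, and suppose that every $r$-vertex subgraph of the resulting graph can be split into balanced parts by deleting $O(r^c)$ vertices.
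They proved that an LDPC code then obeys $d=O(n^c)$ and $kd^{2(1-c)}=O(n)$.
The second exponent was later improved to $(1-c^2)/c$ \cite{BGKL}.
Every local code has separators of this kind, but so do codes on many graphs that look nothing like a lattice.
This led Baspin and Krishna to ask, as the second open question of \cite{BK}, whether poor connectivity always comes with a local embedding of low dimension.
They pointed out that rearranging the qubits cannot be enough, because balls in a tree already grow too fast.

Methods that make a code local by adding ancillas have since been found.
They include subdivision \cite{Portnoy,LWH,LLH} and layer codes \cite{WB,YB45}.
Yuan \cite{Yuan} recently embedded every CSS LDPC code in a $D$-dimensional cube of volume $O(n^{D/(D-2)})$, for all $D\ge3$.
Yuan and Baspin \cite{YB} extended layer codes to non-CSS inputs.
Wire codes \cite{wire} adapt to a given layout of the input graph, but their output is a subsystem code whose checks do not commute.
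The general stabilizer embeddings are designed for highly connected inputs.
They have polynomial overhead in every fixed dimension, and their guarantees do not improve when the input has small separators.

For graphs, the corresponding question was settled in the early days of VLSI theory.
Leiserson \cite{Leiserson} and Valiant \cite{Valiant} showed that graphs of degree at most four with separator exponent $c<1/2$ can be laid out in linear area.
In this paper we prove the analogous theorem for stabilizer codes.

\subsection{Summary of results}

We say that a code $\cC'$ \emph{simulates} a code $\cC$ if it is obtained from $\cC$ by adding ancillas and applying a Clifford unitary, and if undoing these steps increases the weight and the energy of any Pauli error by at most a constant factor (Definition~\ref{def:sim}).
A simulation has the same logical qubits as the original.
Up to constants, it inherits the distance, the energy barrier and the radius of any decoder.

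Our main result, Theorem~\ref{thm:main}, applies to every family of qubit stabilizer LDPC codes, CSS or not, with separation profile $O(r^c)$.
For each fixed $D\ge3$ it gives a local simulation in a $D$-dimensional cube of volume
\[
\begin{cases}
O(n) & \text{if } c^2<1-2/D,\\
n^{c^2D/(D-2)}(\log n)^{O(1)} & \text{if } c^2\ge 1-2/D.
\end{cases}
\]
Every exponent $c<1$ falls in the first case once $D>2/(1-c^2)$.
So, up to simulation at constant overhead, the LDPC codes with a separator exponent below one are exactly the codes that are local in some finite dimension.

Theorem~\ref{thm:lower} shows that the second case is optimal up to logarithmic factors.
The obstruction is the energy barrier.
For $c\ge1/2$, we show that the largest barrier compatible with a profile $O(r^c)$ is $n^{c^2}$, up to a logarithm.
A local code on $N$ qubits has barrier $O(N^{1-2/D})$.

\textbf{Example:} Suppose a code has the separation profile of a $D$-dimensional lattice, so that $c=1-1/D$ with $D\ge2$.
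Then it has a local simulation with $O(n)$ qubits in $D+1$ dimensions, and in general it has none in $D$ dimensions.
In particular, codes on planar graphs, and on graphs that exclude a fixed minor, fit in three dimensions at constant overhead.

The exponent $c^2$ has a simple explanation.
Lay out the code in a cube of side $\ell$.
About $n^c$ wires must cross the cube.
For the checks to commute, wires that belong to the same check must be joined by a surface, which can have area $\ell^2$.
But the wires themselves form a graph with small separators.
They can therefore be bundled so that only about $(n^c)^c$ of the surfaces have full width, and these fit if $n^{c^2}\ell^2\ll\ell^D$.
The main difficulty is that a wire belongs to a different bundle at every length scale, and consecutive bundles need not order their wires in compatible ways.
We handle this with a system of weights that solves a fixed-point equation (Lemma~\ref{lem:weights}) and a random placement guided by those weights (Lemma~\ref{lem:place}).

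Section~\ref{sec:background} fixes notation.
Section~\ref{sec:sheets} reduces the construction of a local code to a placement problem, Section~\ref{sec:volume} solves that problem, and Section~\ref{sec:lower} proves optimality.
Section~\ref{sec:apps} treats hyperbolic space and lattices.

\section{Background and Notation}
\label{sec:background}

\subsection{Stabilizer codes and simulations}

A code $\cC$ on $n$ qubits is specified by a list of commuting Pauli generators $S_g$, with supports $\sigma_g$.
We assume that $k\ge1$ and that every qubit lies in some $\sigma_g$; the latter is automatic when $d\ge2$.
A family of codes is LDPC if, for a constant $w$, every $\sigma_g$ has at most $w$ qubits and every qubit lies in at most $w$ supports.
The \emph{connectivity graph} $G$ has the qubits as vertices, and two qubits are adjacent if some $\sigma_g$ contains both.
Thus $G$ has bounded degree and each $\sigma_g$ is a clique.

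All statements concern families.
Implied constants may depend on $w$, on $D$, and on the constants and exponents in the hypotheses, but not on $n$.
Distances in $\bbZ^D$ are measured in the maximum norm.
An LDPC code is \emph{local in $\bbZ^D$} if its qubits are placed at sites of $\bbZ^D$, with $O(1)$ qubits per site, so that every support has diameter $O(1)$.

We write $|P|$ for the weight of a Pauli operator $P$.
Its \emph{energy} $\en(P)$ is the number of generators that anticommute with it.
Consider the sequences of Pauli operators that start at the identity, change one qubit at a time, and end at a nontrivial logical operator.
The \emph{energy barrier} $\cE$ is the minimum, over such sequences, of the largest energy along the sequence \cite{BT}.

\begin{definition}[Simulation]
\label{def:sim}
An LDPC code $\cC'$ on $n'$ qubits \emph{simulates} a code $\cC$ on $n$ qubits if there is a Clifford unitary $U$ that maps $\cC\otimes|0\rangle^{\otimes(n'-n)}$ onto $\cC'$ and has the following property.
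For a Pauli operator $P$ on $n'$ qubits, let $\pi(P)$ be the restriction of $U^\dagger PU$ to the first $n$ qubits.
Then, for a constant $\kappa$,
\[
|\pi(P)|\le\kappa|P|,\qquad \en_{\cC}(\pi(P))\le\kappa\,\en_{\cC'}(P).
\]
\end{definition}

Simulations compose, and the constants multiply.
Clearly $k'=k$.
The map $\pi$ sends nontrivial logical operators to nontrivial logical operators, so $d'\ge d/\kappa$.
It sends a single-qubit step to a change of at most $\kappa$ qubits, so $\cE'\ge\cE/\kappa-w$.
Finally, the syndrome of $P$ determines the syndrome of $\pi(P)$ and the set of ancillas flipped by $U^\dagger PU$.
A decoder that corrects $t$ errors in $\cC$ therefore gives one that corrects $t/\kappa$ errors in $\cC'$.

\subsection{Separators and tree decompositions}

A \emph{separator} of an $r$-vertex graph is a set of vertices whose removal leaves two parts of at most $2r/3$ vertices with no edge between them.
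The \emph{separation profile} $s_G(r)$ is the largest size of a minimum separator among the subgraphs of $G$ with at most $r$ vertices.
Graphs that are local in $\bbZ^D$, $D\ge2$, have $s_G(r)=O(r^{1-1/D})$ \cite{MTTV}.

\begin{lemma}
\label{lem:order}
Let $G$ have bounded degree and $s_G(r)=O(r^c)$, with $c>0$.
Any $r$ vertices can be ordered so that $O(r^c)$ edges join each initial segment to the rest of these vertices.
\end{lemma}
\begin{proof}
List one part, then the separator, then the other part, and order both parts recursively.
An edge that crosses a given gap either touches the separator or lies in the part that contains the gap.
The bound $f$ thus satisfies $f(r)\le O(r^c)+f(2r/3)$.
\end{proof}

A \emph{tree decomposition} of $G$ assigns a \emph{bag} $B_t$ of vertices to each node $t$ of a tree.
Every edge must lie in a bag, and the nodes whose bags contain a given vertex must form a nonempty subtree.
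It is standard that every clique then lies in a bag.

\begin{definition}
Let $a,c\in(0,1]$.
An \emph{$(a,c)$-decomposition of height $H$} is a tree decomposition on the complete binary tree of height $H$ with the following property.
The bag of a node at height $j$ has $O(2^{aj})$ vertices and induces a graph with separation profile $O(r^c)$.
Leaves have height $0$, and we take $H\ge2$.
\end{definition}

The next lemma balances size and boundary at once, a standard step in graph layout \cite{BL}.

\begin{lemma}
\label{lem:decomp}
An $n$-vertex graph of bounded degree with $s_G(r)=O(r^c)$, $c\in(0,1]$, has a $(c,c)$-decomposition of height $\lceil\log_2n\rceil$.
\end{lemma}
\begin{proof}
If $c=1$, put all vertices in the bag of the root.
Otherwise pad the graph with isolated vertices so that $n=2^H$.
We assign a set $P_t$ of $2^j$ vertices to each node $t$ at height $j$, starting with all vertices at the root.
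Let $\partial(t)$ be the number of edges that leave $P_t$.

Order $P_t$ by Lemma~\ref{lem:order}, close the order into a circle, and rotate a half-circle one vertex at a time.
The number of edges that leave $P_t$ from this half changes by $O(1)$ per step.
After half a turn the two halves have been exchanged, so at some position this number is $\partial(t)/2+O(1)$.
Give the two halves at that position to the children of $t$.
They are joined by $O(2^{cj})$ edges, so each child $u$ has $\partial(u)\le\partial(t)/2+O(2^{cj})$.
Since $2^{-c}>1/2$, induction from the root gives $\partial(t)=O(2^{cj})$.

Let the bag of a leaf $t$ be $P_t$.
Let the bag of an internal node consist of both ends of every edge that leaves $P_u$ for one of its children $u$.
An edge then contributes to exactly the internal nodes on the path between the leaves of its ends.
Hence this is a tree decomposition, and its bags have the required size and profile.
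\end{proof}

\section{Main results}

\subsection{From placements to local codes}
\label{sec:sheets}

We first show how to spread each generator over a surface.
The construction adapts coning \cite{Hastings}, gauging \cite{WY} and the defect lines of layer codes \cite{WB}.
A general framework for non-CSS constructions of this type is given in \cite{YB}.
We include a direct proof of the version we need.

A \emph{complex} is a finite graph with a list of cycles, called faces.
All our complexes have bounded degree, bounded face length and a bounded number of faces on each edge.
A complex is \emph{filled} if it is connected and its faces span its cycle space over $\bbF_2$.

\begin{definition}
A \emph{system of sheets} for $\cC$ consists of a complex $Y$, a map $p$ from qubits to vertices of $Y$, and a filled subcomplex $Y_g$ for every generator.
For all $g,h$, possibly equal, the vertices $p(q)$ with $q\in\sigma_g\cap\sigma_h$ must lie in a single component of $Y_g\cap Y_h$.
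\end{definition}

\begin{lemma}[Sheet Lemma]
\label{lem:sheet}
An LDPC code with a system of sheets is simulated by an LDPC code with one ancilla $(g,e)$ for each edge $e$ of each $Y_g$, and with the following generators.
\begin{enumerate}
\item Each vertex $x$ of $Y_g$ has a generator that acts only on qubits $q\in\sigma_g$ with $p(q)=x$, and on ancillas $(h,e)$ where $e$ is an edge of $Y_g$ at $x$.
\item Each face $f$ of $Y_g$ has a generator that acts only on the ancillas $(g,e)$ with $e\in f$.
\end{enumerate}
The constants do not depend on the sizes of the sheets or on how many sheets meet at a vertex.
\end{lemma}
\begin{proof}
We treat Pauli operators modulo phases as binary vectors, with symplectic form $\langle\cdot,\cdot\rangle$.
For a set $z$ of edges of $Y_g$, write $Z_g(z)=\prod_{e\in z}Z_{(g,e)}$.
Order the generators and orient the edges of $Y$.

For $g\ne h$, the operators $S_g$ and $S_h$ anticommute on an even number of qubits.
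There is therefore a set of edges $\Gamma_{gh}=\Gamma_{hg}$ in $Y_g\cap Y_h$ whose boundary modulo $2$ is the sum of $p(q)$ over those qubits.
Take it to be empty if $\sigma_g$ and $\sigma_h$ are disjoint.
The new generators are $Z_g(f)$ for the faces $f$ of $Y_g$ and, for the vertices $x$ of $Y_g$,
\[
A_{g,x}=\prod_{\substack{q\in\sigma_g\\ p(q)=x}}S_g|_q\;
\prod_{\substack{e\in Y_g\\ e\ni x}}X_{(g,e)}\;
\prod_{\substack{h>g,\ e\in\Gamma_{gh}\\ \mathrm{tail}(e)=x}}Z_{(h,e)}\;
\prod_{\substack{h<g,\ e\in\Gamma_{gh}\\ \mathrm{head}(e)=x}}Z_{(h,e)} .
\]
Each support meets at most $w^2$ supports, so this list is LDPC.

\emph{Commutation.}
A face has an even number of edges at each vertex, so $Z_g(f)$ commutes with all new generators.
Vertex generators of the same sheet clearly commute.
Let $g<h$.
The original qubits contribute $[x=y\in\partial\Gamma_{gh}]$ to $\langle A_{g,x},A_{h,y}\rangle$.
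Each edge $e\in\Gamma_{gh}$ contributes
\[
[x=\mathrm{tail}(e)][y\in e]+[y=\mathrm{head}(e)][x\in e]=[x=y\in e]\pmod 2 .
\]
The edge terms sum to $[x=y\in\partial\Gamma_{gh}]$, so the total is zero.

\emph{The unitary.}
Fix a root $o_g$ in each $Y_g$, and a path $z_{g,x}$ in $Y_g$ from $o_g$ to each vertex $x$.
Let $\Lambda$ be spanned by the face generators and by the $A_{g,x}$ with $x\ne o_g$.
A sheet with $V$ vertices and $E$ edges contributes $V-1$ operators with independent $X$-parts on the ancillas, together with its cycle space, of dimension $E-V+1$.
So $\dim\Lambda$ equals the number of ancillas.
For $P$ on the original qubits, define
\[
\iota(P)=P\prod_g\prod_{x\ne o_g}Z_g(z_{g,x})^{\langle P,A_{g,x}\rangle}.
\]
The map $\iota$ is linear and preserves the symplectic form, and its image commutes with $\Lambda$.
Hence there is a Clifford unitary $U$ that sends each $P$ to $\iota(P)$, and the $Z$-type operators on the ancillas onto $\Lambda$.
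Its map $\pi$ satisfies
\begin{equation}
\label{eq:adjoint}
\langle\pi(P'),P\rangle=\langle P',\iota(P)\rangle .
\end{equation}

We have $\prod_xA_{g,x}=S_g\prod_{h\ne g}Z_h(\Gamma_{gh})$.
Also, $S_g$ anticommutes with $A_{h,y}$ exactly when $h\neq g$ and $y\in\partial\Gamma_{gh}$.
The paths in $Y_h$ that occur in $\iota(S_g)$ therefore have total boundary $\partial\Gamma_{gh}$, and their sum differs from $\Gamma_{gh}$ by a cycle.
As $Y_h$ is filled,
\begin{equation}
\label{eq:lift}
\iota(S_g)=\prod_xA_{g,x}\times\bigl(\text{face generators of sheets $Y_h$ with }\sigma_h\cap\sigma_g\ne\emptyset\bigr).
\end{equation}
So the new generators span the same space as $\Lambda$ and the $\iota(S_g)$.
With suitable signs, they generate the stabilizer group of $U(\cC\otimes|0\cdots0\rangle)$.

\emph{Weight and energy.}
By \eqref{eq:adjoint}, $\pi$ fixes operators on the original qubits, and sends an operator on the ancilla $(g,e)$ to one supported in $\sigma_g$.
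Hence $|\pi(P')|\le w|P'|$.
If $\pi(P')$ anticommutes with $S_g$, then by \eqref{eq:adjoint} and \eqref{eq:lift}, $P'$ anticommutes with a generator of some sheet $Y_h$ with $\sigma_h\cap\sigma_g\ne\emptyset$.
Hence $\en(\pi(P'))\le w^2\en(P')$.
\end{proof}

In $\bbZ^D$ there is a canonical choice of sheet, which is a version of the Cartesian hull of \cite{Yuan}.
Let $\Pi\subset\bbZ^D$ be finite, and cut its bounding box along all coordinate hyperplanes through points of $\Pi$.
The \emph{frame} of $\Pi$ is the two-dimensional skeleton of the result, divided into unit edges and unit squares.
Equivalently, a point $z$ of the box lies in the frame if, for at least $D-2$ axes $\alpha$, the coordinate $z_\alpha$ is the $\alpha$-th coordinate of some point of $\Pi$.
A frame is filled because a box is simply connected.
The frame of a subset of $\Pi$ is contained in the frame of $\Pi$.

\begin{lemma}[Frame Lemma]
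\label{lem:frame}
Let $D\ge3$.
Suppose that the qubits of an LDPC code are placed in a cube of side $\ell$ in $\bbZ^D$, and that each site lies in the frames of at most $m$ supports.
Then the code has a local simulation in a cube of side $O(m\ell)$.
\end{lemma}
\begin{proof}
The frames of the supports form a system of sheets, since $Y_g\cap Y_h$ contains the frame of $\sigma_g\cap\sigma_h$.
Apply Lemma~\ref{lem:sheet} and place each ancilla $(g,e)$ at an end of $e$.
In the new code, supports have diameter at most $2$ and each site has $O(m)$ qubits.
This proves the lemma when $m=O(1)$.

In general, let $p$ be the placement of the new code.
Give its qubits colors $\chi(q)\in\{0,\dots,m'-1\}$, with $m'=O(m)$, so that distinct qubits within distance $4$ have different colors.
Move $q$ to $m'p(q)+\chi(q)(1,\dots,1)$.
Suppose that a site $z$ now lies in the frame of a support.
That support contains a qubit $q$ with $\chi(q)\equiv z_\alpha\pmod{m'}$ for some axis $\alpha$, and $p(q)$ is within distance $2$ of $\lfloor z/m'\rfloor$.
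For each $\alpha$ there is at most one such $q$.
So $z$ lies in $O(1)$ frames, and the first paragraph applies.
\end{proof}

\subsection{Bound on the volume}
\label{sec:volume}

Throughout this section, $D\ge3$ and $\cC$ is an LDPC code whose connectivity graph has an $(a,c)$-decomposition of height $H$.
We set
\begin{equation}
\label{eq:nu}
\gamma=\frac1{D-1},\qquad \nu=a\,\max\Bigl\{\frac{c}{D-2},\frac1{D-1}\Bigr\}.
\end{equation}
The proof has three steps.
We stretch each qubit along the nodes whose bags contain it, we decide how much room each vertex of each bag needs, and we place the bags at random.

Let $t^+$ denote the parent of a node $t$.
Subdivide the tree edge from $t$ to $t^+$ into a path
\[
t=(t,0),\ (t,1),\ \dots,\ (t,D)=t^+,
\]
and give its interior nodes the bag $B_t\cap B_{t^+}$.
This is again a tree decomposition.
We call its nodes \emph{layers}, and write $\tau'$ for the layer above $\tau$.
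Let $Y$ be the complex with a vertex $(v,\tau)$ whenever $v\in B_\tau$.
A \emph{horizontal} edge joins $(u,\tau)$ to $(v,\tau)$ when $uv$ is an edge of $G$, and a \emph{vertical} edge joins $(v,\tau)$ to $(v,\tau')$.
The faces are the horizontal triangles and the squares formed by two horizontal and two vertical edges.
When $\sigma_g$ meets $B_\tau$, define the \emph{cell}
\[
K(g,\tau)=\{(v,\tau):v\in\sigma_g\cap B_\tau\}\cup\{(v,\tau'):v\in\sigma_g\cap B_\tau\cap B_{\tau'}\},
\]
where the second set is omitted at the root.

\begin{lemma}
\label{lem:stretch}
The code $\cC$ is simulated by an LDPC code whose qubits are labelled by vertices of $Y$ as follows.
Each generator is assigned a cell that contains the labels of all its qubits, and each cell is assigned to $O(1)$ generators.
\end{lemma}
\begin{proof}
Let $Y_g$ be the subcomplex induced on the vertices $(v,\tau)$ with $v\in\sigma_g$.
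Let $p(v)$ be any vertex of the form $(v,\tau)$.
The clique $\sigma_g$ lies in the bag of some layer $\tau_0$, and every vertex of $Y_g$ is joined to that layer by a vertical path.
So $Y_g$ is connected, and likewise $Y_g\cap Y_h$ is connected or empty.

Take a cycle in $Y_g$.
By adding squares, we can slide each of its horizontal edges to the layer $\tau_0$.
The vertical edges form disjoint trees, each with one vertex in that layer, so the resulting cycle contains no vertical edge.
It is thus a cycle in a complete graph, and a sum of triangles.
Hence the $Y_g$ form a system of sheets.

Apply Lemma~\ref{lem:sheet}.
Label an original qubit $v$ by $p(v)$.
Label an ancilla $(g,e)$ by an end of $e$, choosing the upper end if $e$ is vertical.
Then $K(g,\tau)$ serves the vertices of $Y_g$ in layer $\tau$ and the faces of $Y_g$ whose lowest layer is $\tau$.
\end{proof}

It remains to place the vertices of $Y$ so that the frames of the cells rarely meet.
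Fix a node $t$ at height $j$ of the binary tree with $B_t\neq\emptyset$, and let $I_t=\lceil\log_2|B_t|\rceil=O(j+1)$.
Bisect $B_t$ recursively, applying Lemma~\ref{lem:order} afresh to each part and discarding empty parts.
This gives nested partitions of $B_t$ into \emph{blocks} of levels $i=I_t,\dots,0$.
There are at most $2^{I_t-i}$ blocks of level $i$.
Each has at most $2^i$ vertices, and its bisection cuts $O(2^{ci})$ edges.
Blocks of different levels or different nodes are regarded as distinct.
For an edge $e$ inside $B_t$, let $Q_t(e)$ be the lowest block that contains both ends.

We will give each $v\in B_t$ a weight $\omega_t(v)$, which stands for its share of a $(D-1)$-dimensional cross-section.
A block $Q$ of total weight $\omega_t(Q)$ will then be spread over a length of about $\omega_t(Q)^\gamma$.
The edges at $v$ will have total length about
\[
\lambda_t(v)=\sum_{e\ni v,\ e\subseteq B_t}\omega_t(Q_t(e))^\gamma ,
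\]
which we take to be zero if $v\notin B_t$.
We need the weight of $v$ to pay for these lengths, both in its own bag and in the adjacent bags.
The requirement is circular, because more weight makes the edges longer.
It can be met because $\gamma<1$.

\begin{lemma}
\label{lem:weights}
Fix constants $C_0\ge1$ and $\varepsilon\ge0$, and let $b_j=C_0(j+1)^{2D-1}2^{\varepsilon j}$.
There are weights such that, for every node $t$ at height $j$ and every $v\in B_t$,
\begin{equation}
\label{eq:fixed}
\omega_t(v)=b_j\Bigl(1+\sum_{u}\lambda_u(v)\Bigr),
\end{equation}
where $u$ ranges over $t$, its parent and its children.
Moreover,
\[
\omega_t(B_t)^\gamma=O\bigl(((j+1)b_j)^{1/(D-2)}\,2^{\nu j}\bigr).
\]
\end{lemma}
\begin{proof}
For any nonnegative weights, group the edges by the level of $Q_t(e)$ and use the concavity of $x\mapsto x^\gamma$.
This gives
\begin{equation}
\label{eq:holder}
\sum_{v}\lambda_t(v)\le\sum_{i=1}^{I_t}O(2^{ci})\,2^{(I_t-i)(1-\gamma)}\,\omega_t(B_t)^\gamma
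=O\bigl((j+1)\,2^{(D-2)\nu j}\bigr)\,\omega_t(B_t)^\gamma ,
\end{equation}
because $2^{I_t}=O(2^{aj})$ and $a\max\{c,1-\gamma\}=(D-2)\nu$.

Let $\Phi$ be the map on systems of weights defined by the right side of \eqref{eq:fixed}.
It is continuous and monotone.
Put $R_j=C_1((j+1)b_j)^{1/(D-2)}2^{\nu j}$ with $C_1\ge1$, and suppose that $\omega_t(B_t)\le R_j^{D-1}$ at every node.
We have $R_{j\pm1}=O(R_j)$.
Since $a\le(D-1)\nu$, we also have $|B_t|=O(2^{(D-2)\nu j}R_j)$.
By \eqref{eq:holder},
\[
\Phi(\omega)_t(B_t)\le C\,b_j(j+1)2^{(D-2)\nu j}R_j=C\,C_1^{-(D-2)}R_j^{D-1},
\]
where $C$ does not depend on $C_1$.
For $C_1\ge C$, the map $\Phi$ therefore preserves the assumed bounds.
Its iterates starting from zero are increasing and bounded, and their limit is the required fixed point.
\end{proof}

Random placement is a familiar tool for embedding complexes \cite{GG}.
Here the displacements are correlated within each block, so that most surfaces stay narrow.

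\begin{lemma}
\label{lem:place}
The vertices of $Y$ can be placed in a cube of side $\ell$ in $\bbZ^D$ so that each site lies in the frames of at most $m$ cells, where
\begin{enumerate}
\item $\ell=O(2^{H/D})$ and $m=O(1)$ if $\nu<1/D$;
\item $\ell=2^{\nu H}H^{O(1)}$ and $m=O(H)$ if $\nu\ge1/D$.
\end{enumerate}
\end{lemma}
\begin{proof}
In the first case choose $\varepsilon>0$ with $\nu+\varepsilon/(D-2)<1/D$.
In the second take $\varepsilon=0$.
Use the weights of Lemma~\ref{lem:weights}, with a constant $C_0$ to be fixed below.

\emph{Step 1: reserved coordinates.}
For $j\ge0$, write $j+1=2^{i}+r$ with $0\le r<2^{i}$, and let
\[
W_j=2^{i}(2r+1)+2^{2i+1}\bbZ .
\]
An element of $W_j$ determines $i$ through its power of two, and then $r$ through its odd part.
So these progressions are pairwise disjoint.
The spacing of $W_j$ is at most $2(j+1)^2$.

\emph{Step 2: the placement.}
For every block $Q$ of every node $t$, independently choose $\xi_Q$ uniformly from $[0,\omega_t(Q)^\gamma]^D$.
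For $v\in B_t$, let $y_t(v)$ be the sum of $\xi_Q$ over the blocks of $t$ that contain $v$.
Two adjacent vertices $v,v'\in B_t$ share all blocks from $Q_t(vv')$ upwards, so
\begin{equation}
\label{eq:short}
\|y_t(v)-y_t(v')\|\le I_t\,\lambda_t(v).
\end{equation}
Let $\theta=\max\{\nu,1/D\}$ and $\ell_j=\ell_02^{\theta j}$.
Choose $\ell_0$ so that every node at height $j$ satisfies
\[
(I_t+1)\,\omega_t(B_t)^\gamma+2(j+1)^2\le\ell_j .
\]
By Lemma~\ref{lem:weights}, we can take $\ell_0=O(1)$ in the first case and $\ell_0=H^{O(1)}$ in the second.

Give each node an origin $o_t\in\mathbb{R}^D$, with the root at $0$.
A left child has the origin of its parent.
A right child at height $j$ is shifted from it by $\ell_j$ along axis $1+(j\bmod D)$.
Since $\ell_{j+D}\ge2\ell_j$, each shift at a height of at least $j$ exceeds, by at least $\ell_j$, the sum of the smaller such shifts along its axis.
Distinct nodes at height $j$ therefore have origins at distance at least $\ell_j$.

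Let $x_t(v)$ be $o_t+y_t(v)$ with every coordinate rounded down to $W_j$.
Place the vertex $(v,(t,i))$ of $Y$ at the site whose first $i$ coordinates are those of $x_{t^+}(v)$, and whose other coordinates are those of $x_t(v)$.
All vertices lie in a cube of side $O(\ell_H)$.
Say that the cells $K(g,(t,i))$ with $0\le i<D$ \emph{belong to} $t$.
Their frames lie within distance $O(\ell_j)$ of $o_t$.

\emph{Step 3: one layer and one site.}
Fix $\tau=(t,i)$ with $t$ at height $j$ and $i<D$, and fix a site $z$.
If $t$ is the root, then $i=0$ and references to $t^+$ should be ignored.
Write $\bar\sigma_g=\sigma_g\cap B_\tau$, and consider only generators for which this set is nonempty.
Say that $g$ \emph{hits} if $z$ lies in the frame of $K(g,\tau)$.
With $\eta_j=2^{-1-\varepsilon j}$, we claim that for every $N$,
\begin{equation}
\label{eq:tail}
\Pr[\text{some $N$ generators with pairwise disjoint $\bar\sigma_g$ all hit}]\le\eta_j^N .
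\end{equation}

Take $r\ge0$ generators and let $F$ be the union of their sets $\bar\sigma_g$.
Condition on $\xi_Q$ for all blocks $Q$ of $t$ and $t^+$ that meet $F$.
This determines whether these $r$ generators hit.
For $u\in\{t,t^+\}$ and $v\in B_u\setminus F$, let $\mu_u(v)$ be the weight of the highest block of $u$ that contains $v$ and misses $F$.
These highest blocks partition $B_u\setminus F$, and there are at most $1+|F|I_u$ of them.
Hence
\begin{equation}
\label{eq:count}
\sum_{u\in\{t,t^+\}}\ \sum_{v\in B_u\setminus F}\frac{\omega_u(v)}{\mu_u(v)}=O\bigl((r+1)(j+1)\bigr).
\end{equation}

Now let $\bar\sigma_g$ be disjoint from $F$.
Among the pairs $(u,v)$ with $u\in\{t,t^+\}$ and $v\in\bar\sigma_g\cap B_u$, let $(u_g,v_g)$ minimize $\mu_u(v)$, and call the minimum $\mu$.
For each of these pairs, every coordinate of $y_u(v)$ contains an independent, unconditioned uniform summand of range at least $\mu^\gamma$.
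Its conditional density is therefore at most $\mu^{-\gamma}$.
Coordinates along different axes remain independent.

Suppose that $g$ hits.
Then there are $D-2$ axes along each of which $z$ agrees with some $x_u(v)$.
Each agreement confines one coordinate of some $y_u(v)$ to a fixed interval of length $O((j+1)^2)$.
At least one of the two remaining axes, say $\alpha$, differs from $i+1$.
The layers $\tau$ and $\tau'$ differ only along axis $i+1$.
So there is a single $u\in\{t,t^+\}$ such that the $\alpha$-coordinates of the cell are those of the points $x_u(v)$, $v\in\bar\sigma_g$.
The site $z$ lies in the bounding box of the cell, and $\bar\sigma_g$ is a clique that contains $v_g$.
By \eqref{eq:short}, the $\alpha$-coordinate of $y_u(v_g)$ is confined to a fixed interval of length
\[
O\bigl((j+1)^2(1+\lambda_u(v_g))\bigr)=O\bigl((j+1)^2\,\omega_{u_g}(v_g)/b_j\bigr).
\]
Here we used \eqref{eq:fixed}, which applies because $u$ is equal or adjacent to $u_g$.
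There are $O(1)$ choices of axes and pairs, and $\gamma(D-1)=1$.
The conditional probability that $g$ hits is therefore
\[
O\Bigl(\frac{(j+1)^{2D-2}}{b_j}\Bigr)\,\frac{\omega_{u_g}(v_g)}{\mu_{u_g}(v_g)} .
\]

Each pair $(u,v)$ equals $(u_g,v_g)$ for at most $w$ generators.
By \eqref{eq:count}, these conditional probabilities sum to at most $C_2(r+1)(j+1)^{2D-1}/b_j$, where $C_2$ does not depend on $C_0$.
Choose $C_0\ge2C_2$, so that the sum is at most $(r+1)\eta_j$.
By induction on $r$, the expected number of ordered $N$-tuples of generators that have disjoint $\bar\sigma_g$ and all hit is at most $N!\,\eta_j^N$.
Dividing by $N!$ proves \eqref{eq:tail}.

\emph{Step 4: all nodes at once.}
Call $t$ \emph{bad} if the event in \eqref{eq:tail} occurs for some $i$ and some $z$.
This has probability $O(\ell_j^D)\,\eta_j^N$.
We can make it at most $1/20$ at all heights, with $N=O(1)$ in the first case and $N=O(H)$ in the second.
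The event depends only on the variables of $t$ and $t^+$, so it shares variables with at most four other such events.
By the Lov\'asz local lemma \cite{EL}, there is an outcome in which no node is bad.

Each support meets $O(1)$ others, so in this outcome a site lies in the frames of $O(N)$ cells that belong to any given node.
Since the origins are separated, only $O(1)$ nodes of a given height have frames that reach a given site.
Finally, a site in a frame at height $j$ has a coordinate in $W_j\cup W_{j+1}$, because $D-2\ge1$.
This leaves at most $2D$ possible heights for each site.
Hence $m=O(N)$.
\end{proof}

\begin{theorem}
\label{thm:general}
Let $D\ge3$, and let $\cC$ be an LDPC stabilizer code whose connectivity graph has an $(a,c)$-decomposition of height $H$.
Define $\nu$ by \eqref{eq:nu}.
Then $\cC$ has a local simulation in a $D$-dimensional cube of side $O(2^{H/D})$ if $\nu<1/D$, and of side $2^{\nu H}H^{O(1)}$ otherwise.
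\end{theorem}
\begin{proof}
Take the code of Lemma~\ref{lem:stretch}, and put each qubit where Lemma~\ref{lem:place} puts its label.
The frame of a support lies in the frame of its cell, so each site lies in the frames of $O(m)$ supports.
Now apply Lemma~\ref{lem:frame}.
\end{proof}

\begin{theorem}
\label{thm:main}
Let $D\ge3$ and $c\in(0,1]$.
Every family of $[[n,k,d]]$ LDPC stabilizer codes with $s_G(r)=O(r^c)$ has a local simulation in a $D$-dimensional cube of volume
\[
V=\begin{cases}
O(n) & \text{if } c^2<1-2/D,\\
n^{c^2D/(D-2)}(\log n)^{O(1)} & \text{if } c^2\ge1-2/D.
\end{cases}
\]
The simulation has parameters $[[O(V),k,\Omega(d)]]$ and energy barrier at least $\Omega(\cE)-O(1)$.
\end{theorem}
\begin{proof}
Combine Lemma~\ref{lem:decomp} with Theorem~\ref{thm:general}, where $\nu=\max\{c^2/(D-2),\,c/(D-1)\}$.
Note that
\[
\Bigl(\frac{D-2}{D-1}\Bigr)^2<1-\frac2D<\Bigl(\frac{D-1}{D}\Bigr)^2 .
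\]
In the first case, the right inequality shows that both terms in $\nu$ are less than $1/D$.
In the second case, the left inequality shows that $\nu=c^2/(D-2)\ge1/D$.
\end{proof}

Local codes have small separators, and simulations compose.
We obtain the following equivalence.

\begin{corollary}
A family of LDPC stabilizer codes has a local simulation with $O(n)$ qubits in some fixed dimension if and only if it has a simulation with $O(n)$ qubits and separation profile $O(r^c)$ for some $c<1$.
\end{corollary}

\subsection{Bounds on the energy barrier}
\label{sec:lower}

We now show that the exponent in Theorem~\ref{thm:main} cannot be lowered.
We use the fact that there are LDPC codes on $N$ qubits, with $N$ arbitrarily large, whose energy barrier is $\Omega(N)$.
This follows from the small-set expansion of the good codes of \cite{DHLV}; see \cite{LWH}.
We dilute such a code by subdividing it.
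Other subdivisions of good codes are used in \cite{LWH} to obtain lattice codes, and in \cite{LD} to obtain a prescribed volume growth.

\begin{lemma}
\label{lem:barrier}
Let $c\in[1/2,1]$.
Every LDPC stabilizer family with $s_G(r)=O(r^c)$ has $\cE=O(n^{c^2})$.
There is such a family with $\cE=\Omega(n^{c^2}/\log n)$.
\end{lemma}
\begin{proof}
By the distance bound of \cite{BK}, there is a nontrivial logical operator of weight $O(n^c)$.
Apply it one qubit at a time, in the order given by Lemma~\ref{lem:order}.
A violated generator must meet both the finished and the unfinished part of the support, so the energy is always $O(n^{c^2})$.

For the second statement, start with an LDPC code on $N$ qubits with barrier $\Omega(N)$.
If $c=1$ we are done, so let $c<1$.
Put $M=N\log N$, and choose powers of two $L<R$ with
\[
L=\Theta\bigl(M^{(1-c)/c}\bigr),\qquad R=\Theta\bigl(M^{(1-c)/c^2}\bigr).
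\]

\emph{The complex.}
Subdivide every edge of the connectivity graph into $2L$ edges.
Fill every triangle that lies in a support with a disc made of concentric rings.
Ring $i$ is a cycle with $6\rho_i$ vertices, located at the \emph{angles} $\rho_i^{-1}\bbZ$ modulo $6$.
The sequence $\rho_0,\rho_1,\dots$ starts at $L$, doubles until it reaches $R$, stays at $R$ for $L$ rings, and then halves until it reaches $1$.
Ring $0$ is the boundary of the triangle, with the corners at angles $0,2,4$.
\emph{Spokes} join vertices of equal angle in consecutive rings.
The faces are the quadrilaterals and pentagons between rings, and the innermost hexagon.

The resulting complex $Y$ has $O(NLR)=O(M^{1/c^2})$ vertices.
Let $Y_g$ consist of the subdivided edges and the discs spanned by $\sigma_g$.
It is a subdivision of the two-skeleton of a simplex, so these subcomplexes form a system of sheets.
Lemma~\ref{lem:sheet} gives an LDPC code on $n$ qubits with $N\le n=O(M^{1/c^2})$.
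Its barrier is $\Omega(N)=\Omega(n^{c^2}/\log n)$.

\emph{Separators of $Y$.}
The \emph{offset} of a vertex is the distance from its angle to $2\bbZ$, a number in $[0,1]$.
We regard all subdivided edges as part of ring $0$.
There the offset is the distance to the nearer end divided by $L$, so it does not depend on a choice of disc.
Recording the ring and the offset maps $Y$ into a planar graph, namely one sixth of a disc, and sends edges to edges.
Choose $\phi\in(0,1)$ uniformly.
An edge of ring $i$ \emph{straddles} $\phi$ if $\phi$ lies between the offsets of its ends, which has probability $1/\rho_i$.

Let $J$ be a subgraph of $Y$ with $r$ vertices.
If $r\le M^{1/c}$, choose $i_0$ uniformly among the $L$ rings with $\rho_i=R$.
Delete the straddling edges of rings $0,\dots,i_0$ and all spokes between rings $i_0$ and $i_0+1$.
Each edge is deleted with probability at most $1/L$, so on average $J$ loses $O(r/L)=O(r^c)$ edges.

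If $r>M^{1/c}$, delete all straddling edges.
The rings with $\rho_i<R$ lose $O(N\log R)=O(M)=O(r^c)$ edges in total.
In the other rings, $J$ loses $O(r/R)$ edges on average.
This is $O(r^c)$ because $r=O(M^{1/c^2})$.

In both cases, fix an outcome with $O(r^c)$ deleted edges in $J$, and remove one end of each.
A remaining component stays inside one disc, or within the discs and subdivided edges at one vertex or one edge of the original graph.
The map to the planar graph is therefore $O(1)$-to-one on it.
If a component has more than $2r/3$ vertices, apply the weighted planar separator theorem \cite{LT} to its image and pull the separator back.
This costs $O(\sqrt r)=O(r^c)$ vertices.
All components now have at most $2r/3$ vertices, and they can be grouped into two parts of at most that size.
Hence $s_Y(r)=O(r^c)$.

\emph{Separators of the code.}
Label each original qubit by its vertex of $Y$, and each ancilla $(g,e)$ by an end of $e$.
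The labelling is $O(1)$-to-one, and adjacent qubits have labels within distance $3$.
Given $r$ qubits, apply Lemma~\ref{lem:order} to the $O(r)$ vertices within distance $3$ of their labels.
Order the qubits by their labels and cut in the middle, say at label $y$.
If two adjacent qubits lie on opposite sides, then either one has label $y$, or their labels are joined by a path of length at most $3$ that crosses the gap after $y$.
So there are $O(r^c)$ such pairs, and $s_G(r)=O(r^c)$.
\end{proof}

\begin{theorem}
\label{thm:lower}
For every $c\in[1/2,1]$ there is an LDPC stabilizer family with $s_G(r)=O(r^c)$ that has no local simulation in $\bbZ^2$, and whose local simulations in $\bbZ^D$, $D\ge3$, all use
\[
\Omega\bigl((n^{c^2}/\log n)^{D/(D-2)}\bigr)
\]
qubits.
The same holds for any local stabilizer codes whose energy barriers are at least a constant times those of this family.
\end{theorem}
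\begin{proof}
Take the family of Lemma~\ref{lem:barrier}.
A local code on $N$ qubits in $\bbZ^D$ has barrier $O(N^{1-2/D})$.
This is due to Bravyi and Terhal \cite{BT} for codes that fill a cube, and Lemma~\ref{lem:bt} in Appendix~\ref{app:bt} covers regions of any shape.
\end{proof}

\textbf{Remark:} The second case of Theorem~\ref{thm:main} requires $c^2\ge1/3$, so Theorem~\ref{thm:lower} covers all of it.
Together the two theorems show that the optimal exponent of $n$ in the volume is $\max\{1,c^2D/(D-2)\}$, for every $c\in(0,1]$ and every $D\ge3$.

\section{Quantum codes in $\bbH^D$ and on lattices}
\label{sec:apps}

We begin with the example from the introduction.

\begin{corollary}
\label{cor:one}
Let $D\ge2$.
Every LDPC stabilizer family with $s_G(r)=O(r^{1-1/D})$ has a local simulation in a cube of volume $O(n)$ in $\bbZ^{D+1}$.
Some such family has no local simulation with $O(n)$ qubits in $\bbZ^D$.
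\end{corollary}
\begin{proof}
We have $1-2/D<(1-1/D)^2<1-2/(D+1)$.
Apply Theorems~\ref{thm:main} and~\ref{thm:lower}.
\end{proof}

Graphs that exclude a fixed minor have $s_G(r)=O(\sqrt r)$ \cite{AST}, so LDPC codes on them become local in $\bbZ^3$ at constant overhead.

A graph is local in the hyperbolic space $\bbH^D$ if its vertices can be placed there with bounded density and bounded edge length.
By a theorem of Kisfaludi-Bak \cite{KB}, in the form stated in \cite{BK}, such graphs have $s_G(r)=O(r^{(D-2)/(D-1)})$ for $D\ge3$, and $s_G(r)=O(\log r)$ for $D=2$.
Baspin and Krishna compared the resulting parameter bounds with the Euclidean ones, as evidence on whether hyperbolic space offers any advantage.
Corollary~\ref{cor:one}, applied in dimension $\max\{D-1,2\}$, gives a comparison for each individual code.

\begin{corollary}
Every LDPC stabilizer family that is local in $\bbH^D$, $D\ge3$, has a local simulation in a cube of volume $O(n)$ in $\bbZ^D$.
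For $\bbH^2$ the same holds in $\bbZ^3$.
\end{corollary}

\subsection{Lowering the dimension of a lattice code}

The separators of a lattice have smaller separators than the lattice itself.
The two exponents in Theorem~\ref{thm:general} let us use this.

\begin{corollary}
Let $D'>D\ge3$.
A stabilizer code that is local in a cube of side $L$ in $\bbZ^{D'}$ has a local simulation in a cube of side $L^{(D'-2)/(D-2)}(\log L)^{O(1)}$ in $\bbZ^D$.
The exponent of $L$ cannot be lowered in general.
\end{corollary}
\begin{proof}
Take $L$ to be a power of two, and bisect the cube along the axes in cyclic order.
Let $P_t$ be the qubits in the resulting boxes, and define bags as in Lemma~\ref{lem:decomp}.
The height is $H=D'\log_2L$.
A bag lies within bounded distance of the boundaries of two boxes, so we may take $a=1-1/D'$.
The bag also lies on $O(1)$ coordinate hyperplanes.
Projection along $(1,\dots,1)$ is injective on each of these, so the bag is local in $\bbZ^{D'-1}$ and we may take $c=1-1/(D'-1)$.
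Then $\nu=(D'-2)/(D'(D-2))>1/D$, and Theorem~\ref{thm:general} gives the stated side length.
For optimality, the layer codes of \cite{Yuan} in $\bbZ^{D'}$ have barrier $\Omega(L^{D'-2})$; now apply Lemma~\ref{lem:bt}.
\end{proof}

\section{Conclusions}

We have shown that an LDPC stabilizer code with separation profile $O(r^c)$, $c<1$, can be made geometrically local at constant overhead in every dimension above $2/(1-c^2)$.
In dimensions $D\ge3$ below this threshold, we determined the worst-case volume of a simulation up to logarithmic factors.
Several questions remain.

\begin{enumerate}
\item When $D=2/(1-c^2)$ exactly, we obtain volume $n(\log n)^{O(1)}$. Is a logarithmic factor necessary?
\item Our lower bound uses the energy barrier. Does the threshold move if the energy condition is dropped from Definition~\ref{def:sim}?
\item We have not shown that transversal gates or thermal stability survive the construction. How many dimensions are needed to keep them at constant overhead?
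\item Theorem~\ref{thm:main} is optimal for the worst code with a given profile. Is there an invariant, perhaps related to the topological overlap profile of \cite{Hume}, that gives the optimal volume for each individual code?
\end{enumerate}

\appendix

\section{The energy barrier of a local code of arbitrary shape}
\label{app:bt}

We use three standard facts about stabilizer codes \cite{BT,BPT,BK}.
A set of qubits is \emph{correctable} if it supports no nontrivial logical operator.
If a set is correctable, every logical operator has a representative outside it (Cleaning Lemma).
A union of correctable sets, no two of which meet a common generator, is correctable (Union Lemma).
If $T$ and $T'$ are correctable and $T'$ contains every neighbor of $T$ outside $T$, then $T\cup T'$ is correctable (Expansion Lemma).

\begin{lemma}
\label{lem:bt}
A stabilizer code on $N$ qubits that is local in $\bbZ^D$, $D\ge2$, has $\cE=O(N^{1-2/D})$.
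\end{lemma}
\begin{proof}
Let the integer $\rho\ge1$ bound the diameter of the supports, and put $\ell=\lceil N^{1/D}\rceil+3\rho$.
Call a set \emph{flat} if it is covered by $O(1)$ boxes, each with all sides $O(\ell)$ and one side $O(1)$.
Sweep a flat set in order of increasing $x_1+\dots+x_D$.
At any moment, $O(\ell^{D-2})$ generators meet both the finished and the unfinished part.
A logical operator on a flat set can therefore be applied with energy $O(\ell^{D-2})$.

Perpendicular to each axis, place walls of thickness $\rho$ with period $\ell$ and an independent random shift.
Let $J$ be the set of qubits within distance $\rho$ of walls of two different directions.
For some choice of shifts, $|J|=O(N/\ell^2)=O(\ell^{D-2})$.
The sites outside the walls form boxes, and no generator meets two of them.

Suppose first that some box is not correctable.
Let $T_i$ be its part with $x_1\le i$, and take the first $i$ for which $T_i$ is not correctable.
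Let $T'$ be the $\rho$-neighborhood of $T_i$ with $T_{i-1}$ removed.
This set is flat, and by the Expansion Lemma it is not correctable.
So it supports a nontrivial logical operator, and we are done.

Otherwise, the Union and Cleaning Lemmas give a nontrivial logical operator supported on the walls.
Apply its part on $J$ first.
The rest of the walls splits into flat pieces, and no generator meets two of them.
Sweep these pieces one after another.
A violated generator either meets $J$ or meets both parts of the current piece, so the energy stays $O(\ell^{D-2})$.
\end{proof}

\end{document}
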